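\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{RMQ}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{Sharp uniform rates in fixed-design regression for random fields
under projective conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kernel regression on the grid $\{1,\dots,n\}^d$ with stationary
errors satisfying Dedecker's projective criterion. With $p>2$ moments, the
stochastic error in the supremum norm is shown to be almost surely
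$(nh)^{-d/2}\{o(h^{-d/p})+O(\sqrt{\log\log n})\}$, simultaneously for all
bandwidths $h\in[1/n,1]$. Neither term can be reduced. For Lipschitz
functions this gives the rate $n^{-d/(2+d+2d/p)}$, which no estimator can
improve on this class of errors. The best rate under exponential moments is
also determined.

\medskip\noindent
{\em AMS Subject Classifications}: 60G60, 62G08, 60F15.
\end{abstract}

\section{Introduction}
Data recorded on a grid, such as images or environmental maps, usually carry
spatially dependent noise. With independent errors, Stone \cite{Stone} showed
that the best uniform rate for estimating a Lipschitz function of $d$
variables from $n^d$ observations is $(n^{-d}\log n)^{1/(2+d)}$. We determine
what this rate becomes when independence is replaced by a projective
condition. The model is
\begin{equation}\label{model}
Y_i=g(i/n)+\varepsilon_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
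\end{equation}
with $(\varepsilon_i)_{i\in\Z^d}$ a centered, strictly stationary real random
field, not necessarily ergodic. For a kernel $K$ and a bandwidth
$h\in[1/n,1]$, put
$$
g_{n,h}(x)=\frac{\sum_{i\in\Lambda_n}Y_iK\big(\frac{x-i/n}{h}\big)}
{\sum_{i\in\Lambda_n}K\big(\frac{x-i/n}{h}\big)},\qquad
\Delta_n(h)=\sup_{x\in[0,1]^d}|g_{n,h}(x)-Eg_{n,h}(x)|.
$$

El Machkouri \cite{EM07} bounded $(nh_n)^{d/2}\Delta_n(h_n)$ almost surely,
for a deterministic sequence $h_n$, under the criteria of Dedecker
\cite{D98,D01}. His bound is logarithmic for bounded errors and for errors
with exponential moments. For errors with $p$ moments and $h_n=n^{-\nu}$, up
to logarithms, it is $n^a$ with
\begin{equation}\label{old}
a=\frac{d(3d+2)\nu+d^2+2}{2(d+p)}.
\end{equation}
For the same model, El Machkouri and Stoica \cite{EMS} proved asymptotic
normality, and Giraudo \cite{Gdev} obtained deviation bounds in
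$L^p([0,1]^d)$ for orthomartingale errors. Uniform rates are known under
other assumptions: see Matsuoka and Torrent \cite{MT} for dependent time
series in a fixed design, and Chen and Christensen \cite{CC} for a random
design and martingale differences with bounded conditional variances. Related
tools for fields include the moment inequalities of Blanchard, Carpentier and
Zadorozhnyi \cite{BCZ}, the bounded law of the iterated logarithm obtained by
Giraudo \cite{Glil} through orthomartingale approximation, and the strong
approximation of Bonnerjee and Karmakar \cite{BK} for functionals of i.i.d.\
fields. To our knowledge, the exponent (\ref{old}) has remained the best one
stated under Dedecker's criterion.

Under a weaker hypothesis than that of \cite{EM07}, we replace $n^a$ by
$o(h^{-d/p})+O(\sqrt{\log\log n})$, and we prove that this is optimal. Our
bounds are uniform in the bandwidth, in the sense of Einmahl and Mason
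\cite{EMa}. The factor $h^{-d/p}$ corresponds to the critical exponent
$1/2-1/p$ of H\"olderian invariance principles for sequences (see Giraudo
\cite{Ghol}). The main new tool is a conditional maximal inequality of
Fuk--Nagaev type whose remainder is summable over all dyadic scales
(Lemma~\ref{L3}). Its proof starts from the expansion used by Dedecker
\cite{D01}.

Section 2 lists the hypotheses. The upper and lower bounds are stated in
Section 3 and proved in Section 4.

\section{Notations and Assumptions}
We write $|x|$ for the maximum norm of $x\in\R^d$ and $|A|$ for the
cardinality of a set $A$. On the kernel and the regression function we assume:
\begin{itemize}
\item[\bf A1)] $K$ vanishes outside $[-1,1]^d$. On this cube it is Lipschitz
and bounded below by a positive constant.
\item[\bf A2)] $g$ belongs to the class $\Lip(L)$ of $L$-Lipschitz functions
on $[0,1]^d$, for some $L>0$.
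\end{itemize}
Let $<_{lex}$ be the lexicographic order on $\Z^d$. For $k<_{lex}i$ define
$$
\mathcal F_{i,k}=\sigma(\varepsilon_j:\ j<_{lex}i,\ |j-i|\ge|k-i|),\qquad
W_{i,k}=|\varepsilon_kE(\varepsilon_i\mid\mathcal F_{i,k})|.
$$
Set also $W_{i,i}=\varepsilon_i^2$ and $Z_i=\sum_{k\le_{lex}i}W_{i,k}$. For
$\beta>0$ let $\|X\|_{(\beta)}=\sup_{t\ge2}t^{-1/\beta}\|X\|_t$. This norm is
equivalent to the exponential Orlicz norm used in \cite{EM07}. The three
dependence conditions are:
\begin{itemize}
\item[\bf C1)] $\sum_{k\le_{lex}0}\|W_{0,k}\|_\infty<\infty$. In this case we
put $q=2$.
\item[\bf C2)] $\sum_{k\le_{lex}0}\|\sqrt{W_{0,k}}\|_{(\beta)}^2<\infty$,
where $\beta=2q/(2-q)$ and $0<q<2$.
\item[\bf C3)] $Z_0\in L^{p/2}$, where $p>2$.
\end{itemize}

\begin{RMQ}
Conditions {\bf C1)} and {\bf C2)} are those of \cite{EM07}. The third
condition there is $\sum_k\|W_{0,k}\|_{p/2}<\infty$, which implies {\bf C3)}.
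All the mixing fields treated in \cite{EM07} are therefore covered. We call
the field a {\em martingale-difference field} if
$E(\varepsilon_0\mid\varepsilon_k,\,k<_{lex}0)=0$. Then $W_{0,k}=0$ for
$k\neq0$, and all these conditions concern only the law of $\varepsilon_0$.
\end{RMQ}

The field $(Z_i)$ is stationary. Write $\bar Z_A=|A|^{-1}\sum_{i\in A}Z_i$.
Under {\bf C3)}, Wiener's ergodic theorems (see \cite[Chapter 6]{Kr}) show
that
$$
\zeta=\lim_{n\to\infty}\bar Z_{[-n,n]^d}
$$
exists and is finite a.s., and that $Z^*=\sup_{n\ge0}\bar Z_{[-n,n]^d}$
satisfies $\|Z^*\|_{p/2}\le C_{d,p}\|Z_0\|_{p/2}$. For an ergodic field,
$\zeta=EZ_0$.

\section{Main results}
We begin with the almost sure bounds.

\begin{Th}\label{T1}
Let $K$ satisfy {\bf A1)}.
\begin{itemize}
\item[\bf 1)] Under {\bf C3)} we have almost surely, for every $\delta>0$,
\begin{equation}\label{main}
\limsup_{n\to\infty}\ \sup_{1/n\le h\le1}\
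\frac{(nh)^{d/2}\Delta_n(h)}{\delta h^{-d/p}+\sqrt{\log\log n}}
\le C\sqrt\zeta,
\end{equation}
where $C$ depends only on $d$, $p$ and $K$.
\item[\bf 2)] Under {\bf C1)} or {\bf C2)} there is a constant $C$ such that,
almost surely,
\begin{equation}\label{mainexp}
\limsup_{n\to\infty}\ \sup_{1/n\le h\le1}\
\frac{(nh)^{d/2}\Delta_n(h)}{(\log(1/h)+\log\log n)^{1/q}}\le C.
\end{equation}
\end{itemize}
\end{Th}

\begin{RMQ}
By (\ref{main}), $\Delta_n(h_n)=o(h_n^{-d/p}(nh_n)^{-d/2})$ a.s.\ whenever
$h_n^{2d/p}\log\log n\to0$, even if $h_n$ depends on the data. For
$h_n=n^{-\nu}$ the exponent (\ref{old}) is thus replaced by $d\nu/p$, which is
always smaller. For instance, when $d=2$, $p=4$ and $\nu=1/2$, the bound of
\cite{EM07} on $\Delta_n(h_n)$ grows like $n^{2/3}$, while ours is
$o(n^{-1/4})$. Point {\bf 2)} is much easier. It extends the first two parts
of \cite[Theorem 1]{EM07} to all bandwidths at once.
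\end{RMQ}

\begin{RMQ}
For the uniform kernel,
$\Delta_n(1)=n^{-d}|\sum_{i\in\Lambda_n}\varepsilon_i|$. So (\ref{main})
contains a bounded law of the iterated logarithm under {\bf C3)}, and the term
$\sqrt{\log\log n}$ cannot be reduced even for i.i.d.\ errors.
\end{RMQ}

\begin{Th}\label{T2}
Under {\bf A1)} and {\bf C3)}, for all $n$ and all $h\in[1/n,1]$,
$$
\|\Delta_n(h)\|_p\le C\,\|Z_0\|_{p/2}^{1/2}\ h^{-d/p}(nh)^{-d/2},
$$
where $C$ depends only on $d$, $p$ and $K$.
\end{Th}

We turn to optimality. For a given error field let
$$
\mathcal R_n(\rho)=\inf_{\hat g}\sup_{g\in\Lip(L)}
\P\Big(\sup_{x\in[0,1]^d}|\hat g(x)-g(x)|\ge\rho\Big).
$$
The infimum runs over all estimators in the model (\ref{model}), including
those which use the law of the errors.

\begin{Th}\label{T3}
Let $K$ satisfy {\bf A1)}, and let $h_n\to0$ with $nh_n\ge1$. Consider one of
the following two cases.
\begin{itemize}
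\item[\bf 1)] $p>2$ and $\rho_n=\delta_nh_n^{-d/p}(nh_n)^{-d/2}$, where
$\delta_n>0$ and $\liminf\delta_n=0$.
\item[\bf 2)] $0<q\le2$, $(nh_n)^d\ge\log(1/h_n)$ for large $n$, and
$\rho_n=c_d(\log(1/h_n))^{1/q}(nh_n)^{-d/2}$, where
$c_d=(80\cdot5^d)^{-1/2}$.
\end{itemize}
There is a stationary ergodic martingale-difference field, satisfying
{\bf C3)} in the first case and {\bf C1)} or {\bf C2)} in the second, such
that along a subsequence
$$
\P(\Delta_n(h_n)\ge\rho_n)\to1\qquad\text{and}\qquad
\mathcal R_n(\min(\rho_n,Lh_n))\to1.
$$
\end{Th}

\begin{RMQ}
Hence (\ref{mainexp}) is sharp when $(nh)^d\ge\log(1/h)$ and
$h\le(\log n)^{-c}$ for some $c>0$. For $q<2$ we do not claim that it is sharp
for larger bandwidths.
\end{RMQ}

Taking the bias into account, we obtain the exact bandwidth condition for
consistency and the best attainable rates.

\begin{Cor}\label{K1}
Assume {\bf A1)} and {\bf A2)}. Let $p>2$, $h_n\to0$ and $nh_n\ge1$. Then
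$\sup_x|g_{n,h_n}(x)-g(x)|\to0$ a.s.\ for every field satisfying {\bf C3)} if
and only if $\liminf nh_n^{1+2/p}>0$.
\end{Cor}

\begin{Cor}\label{K2}
Assume {\bf A1)}. Let $h_n=n^{-d/(2+d+2d/p)}$ under {\bf C3)}, and
$h_n=(n^{-d}(\log n)^{2/q})^{1/(2+d)}$ under {\bf C1)} or {\bf C2)}. Then, for
some constant $C$,
$$
\limsup_{n\to\infty}\ h_n^{-1}\sup_{g\in\Lip(L)}\ \sup_{x\in[0,1]^d}
|g_{n,h_n}(x)-g(x)|\le C\quad\text{a.s.}
$$
No estimator has a better rate. For every positive sequence $\delta_n\to0$,
some field satisfying {\bf C3)} has $\limsup\mathcal R_n(\delta_nh_n)=1$. For
every $q\in(0,2]$, some field satisfying {\bf C1)} or {\bf C2)} has
$\limsup\mathcal R_n(ch_n)=1$ for a constant $c>0$.
\end{Cor}

\begin{RMQ}
Under {\bf C2)} and {\bf C3)} these rates are faster than those of
\cite[Corollary 1]{EM07}. They are slower than Stone's rate, which is
therefore out of reach under these two conditions.
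\end{RMQ}

\section{Proofs}
A {\em box} is a product of intervals of $\Z$. Let $Q$ be a cube of side
$2^m$ and let $\uu\in\{0,\dots,m\}^d$. Halving the sides of $Q$ respectively
$u_1,\dots,u_d$ times cuts it into $2^{[\uu]}$ {\em dyadic boxes of type}
$\uu$, where $[\uu]=u_1+\dots+u_d$. The usual dyadic decomposition of an
interval gives the following fact.
\begin{itemize}
\item[(D)] Every box in $Q$ is a disjoint union of dyadic boxes, at most $2^d$
of each type.
\end{itemize}
Let $r=2d+2$, $\Theta=[-1,2]^d\times[1/2,1]$ and
$\B=L^r(\Theta\times\{0,\dots,d+1\})$, with norm $\|\cdot\|$. By {\em weights}
on $Q$ we mean deterministic vectors $(a_i)_{i\in Q}$ in the unit ball of
$\B$. Given weights, put
$$
S(A)=\sum_{i\in A}a_i\varepsilon_i,\qquad
M_Q=|Q|^{-1/2}\max\{\|S(A)\|:\ A\subset Q\text{ a box}\}.
$$
For $0\le l\le j$, let $\Q_{j,l}$ be the partition of $\Lambda_{2^j}$ into
$2^{ld}$ cubes of side $2^{j-l}$.

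\begin{lemma}\label{L1}
Under {\bf A1)}, weights can be chosen on each cube so that the following
holds. If $h\in[1/n,1]$, $2^{j-1}<n\le2^j$ and $2^{j-l-1}<nh\le2^{j-l}$, then
$0\le l\le j$, $2^l<2/h$ and
$$
(nh)^{d/2}\Delta_n(h)\le C_{d,K}\max_{Q\in\Q_{j,l}}M_Q.
$$
\end{lemma}

\begin{proof}
The claims on $l$ are immediate. Extend the restriction of $K$ to $[-1,1]^d$
to a bounded Lipschitz function $\tilde K$ on $\R^d$. For $i$ in
$Q=y+(0,2^m]^d$ and $(z,s)\in\Theta$, let
$f_i(z,s)=\tilde K((z-2^{-m}(i-y))/s)$. These functions are uniformly bounded
and uniformly Lipschitz. Hence $a_i=c(f_i,\nabla f_i)$ defines weights, for a
suitable $c=c(d,K)>0$. Since $r>d+1$, Morrey's embedding
$W^{1,r}(\Theta)\subset C(\Theta)$ gives
$\sup_\Theta|\sum_{i\in A}f_i\varepsilon_i|\le C\|S(A)\|$.

Take $m=j-l$ and $x\in[0,1]^d$. The box $\{i\in\Lambda_n:|nx-i|\le nh\}$ has
at least $\lfloor nh\rfloor^d\ge(nh/2)^d$ points, so the denominator of
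$g_{n,h}(x)$ is at least a constant times $(nh)^d$. This box meets at most
$3^d$ cubes $Q$ of $\Q_{j,l}$. On each intersection, $K((x-i/n)/h)$ is the
value of $f_i$ at $2^{-m}(nx-y,nh)\in\Theta$. The centered numerator is
therefore at most $C2^{md/2}\max_QM_Q$ in absolute value.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
We first treat point {\bf 1)}. Until the end of its proof, $C$ denotes
constants depending only on $d$ and $p$. Let $\alpha=(p+2)/4\in(1,p/2)$ and
$$
\phi(z)=z^p\quad(0\le z\le1),\qquad
\phi(z)=1+\frac p\alpha(z^\alpha-1)\quad(z\ge1).
$$
The function $\phi$ is convex and of the order of $\min(z^\alpha,z^p)$.
Moreover $\phi(z)/z^\alpha$ is nondecreasing and $\phi(z)/z^p$ is
nonincreasing. Since $\alpha<p/2<p$,
\begin{equation}\label{phi}
\sum_{l\ge0}2^{ld}\phi(2^{-2ld/p}z)\le Cz^{p/2},\qquad
\int_0^\infty x^{p-1}\phi(z/x^2)\,dx\le Cz^{p/2}.
\end{equation}
Fix $\gamma\in(0,1/12]$ and then $\kappa>0$ such that
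$$
\alpha(1-6\gamma)\ge1+2\kappa,\qquad \kappa(2+1/\gamma)\le1.
$$
We split $Z_i=\sum_{s\ge0}Z_i^{(s)}$, where $Z_i^{(0)}=\varepsilon_i^2$ and,
for $s\ge1$, $Z_i^{(s)}$ is the sum of the $W_{i,k}$ with
$2^{s-1}\le|k-i|<2^s$. To a cube $Q=y+(0,2^m]^d$ we attach
$$
\G_Q=\sigma(\varepsilon_k:\ k_1\le y_1-2^m),\qquad
Q^-=Q-(2^{m+1},0,\dots,0).
$$
Then $\bar Z_{Q^-}$ is $\G_Q$-measurable, and
\begin{equation}\label{incl}
\G_Q\subset\mathcal F_{i,k}\quad\text{for all }i,k\in Q\text{ with }k<_{lex}i.
\end{equation}
For $0\le u\le m$, the symbol $\Av_u$ denotes the average over the dyadic
cubes $J\subset Q$ of side $2^{m-u}$.

We shall show that, given $\G_Q$, the variable $M_Q$ has a Gaussian tail with
variance of order $\bar Z_{Q^-}$, up to an error which is summable over the
scales $m$. The first step is an inequality with a deterministic variance
level $v$.

\begin{lemma}\label{L2}
There are $C_0>0$ and $v_0\in(0,1]$, depending only on $d$ and $p$, with the
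following property. Let $Q$ be a cube of side $2^m$ with arbitrary weights,
and let $0<v\le v_0$. Let $\P_G$ and $E_G$ denote conditioning on an event
$G\in\G_Q$ of positive probability. Then
$$
\P_G(M_Q>C_0)\le Ce^{-1/v}
+C\sum_{u=0}^m2^{-\kappa u}E_G\big[T_u+v^{p-1}\bar Z_Q^{(m-u)}\big],
$$
where $T_u=\Av_u\phi_v(\bar Z_J)$ and $\phi_v(z)=\phi((z-v/2)_+)$.
\end{lemma}

\begin{proof}
We prove one inequality for each dyadic box $R\subset Q$ and then add them.

\medskip\noindent{\em Step 1: a test function.}
Let $\eta=2+(8d+2)/\gamma$, $\theta=p\eta$ and $b=2er\theta$. Given $R$, put
$$
\tau=\frac{|R|}{|Q|},\quad x_R=|Q|^{1/2}\tau^{3\gamma},\quad
\sigma=\frac{|R|}{x_R^2}=\tau^{1-6\gamma}\le\sqrt\tau,\quad
\lambda=\frac1{\sigma v}\ge1.
$$
Let $w(s)=e^{\lambda s}/\lambda$ for $s\le0$ and $w(s)=\min(1,s+1/\lambda)$
for $s>0$. Define $\psi$ by $\psi''=w^\theta$ and
$\psi(-\infty)=\psi'(-\infty)=0$. We have $0\le w'\le\min(1,\lambda w)$ almost
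everywhere. By integration,
\begin{equation}\label{psi}
\begin{gathered}
\psi''\le\theta\lambda\psi',\qquad w^{\theta+2}\le C\psi,\qquad
\psi'(s)\le(1+s_+)\psi''(s),\\
\psi(-1)\le e^{-\lambda},\qquad \psi(s)\ge\tfrac12(s-1)_+^2 .
\end{gathered}
\end{equation}
Also, $\log\psi''$ is $\theta\lambda$-Lipschitz, so that
\begin{equation}\label{shift}
\psi''\big(s+\tfrac1{\theta\lambda}\big)\le e\psi''(s),\qquad
\psi\big(s+\tfrac1{\theta\lambda}\big)\le e\psi(s).
\end{equation}
For $f\in\B$ let $N(f)=(1+\|f\|^r)^{1/r}$. This function is convex and
$1$-Lipschitz. Let $R_t$ consist of the first $t$ points of $R$ in
lexicographic order. For $0\le t\le|R|$ and $A\subset R_t$, set
$$
\xi(A,t)=N(S(A)/x_R)-2-bt/|R|,\qquad y_R=\sup E_G\psi(\xi(A,t)).
$$
The supremum is over all such pairs $(A,t)$ and over {\em all weights}. It is
finite because $\psi$ grows quadratically. Since weights may be set to zero,
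it suffices to consider $A=R_t$ in this supremum.

\medskip\noindent{\em Step 2: an event on which $\xi$ is regular.}
Let $H$ be the event that
$\|S(R')\|\le(2b+6)x_R(|R'|/|R|)^{2\gamma}$ for every dyadic box
$R'\subset R$. Let $\pi_R$ be the supremum of $\P_G(H^c)$ over all weights. If
the inequality fails for $R'$, then $\|S(R')\|/x_{R'}$ exceeds
$z=(2b+6)(|R|/|R'|)^\gamma$. By (\ref{psi}), the variable $\psi(\xi(R',|R'|))$
built from the box $R'$ is then at least
$(z-3-b)^2/2\ge(|R|/|R'|)^{2\gamma}$. Markov's inequality gives
$\pi_R\le\sum_{R'\subset R}(|R'|/|R|)^{2\gamma}y_{R'}$. Each $R'$ lies in at
most one dyadic box of each type, so
\begin{equation}\label{hardy}
\sum_R\pi_R\le C\sum_Ry_R.
\end{equation}
On $H$, by (D), every box $A\subset R$ satisfies
\begin{equation}\label{box}
\|S(A)\|\le C_0\,x_R\,(|A|/|R|)^\gamma,
\end{equation}
with $C_0=2^d(2b+6)(1-2^{-\gamma})^{-d}$. In particular
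$\P_G(M_Q>C_0)\le\pi_Q$.

Call a pair $(A,t)$ with $A\subset R_t$ {\em simple} if $A$ is a union of
cells of a grid obtained by cutting each side of $R$ into nine intervals,
possibly empty. The difference of two such sets is a disjoint union of at most
$17^d$ boxes. By (\ref{box}) there is $C_1=C_1(d,p)\ge b$ such that, on $H$,
any two simple pairs satisfy
\begin{equation}\label{osc}
|\xi(A,t)-\xi(A',t')|\le
C_1\Big(\frac{|A\triangle A'|+|t-t'|}{|R|}\Big)^\gamma .
\end{equation}
Let $w_*\in(0,1]$ be the maximum of $w(\xi(A,t))$ over the simple pairs. We
claim that
\begin{equation}\label{net}
E_G\,w_*^{\theta+\eta}\le Cy_R+\pi_R.
\end{equation}
Fix a grid for each simple pair. For $u\ge0$, classify the pairs by the list
of cells used and by the values, rounded down to multiples of $2^{-u}$, of
$t/|R|$ and of the relative positions of the $8d$ cuts. There are at most
$C2^{(8d+1)u}$ classes. Choose one pair in each class, and let $w_u$ be the
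maximum of $w(\xi)$ over the chosen pairs. By (\ref{psi}),
$E_Gw_u^{\theta+2}\le C2^{(8d+1)u}y_R$.

Since $w$ is $1$-Lipschitz, (\ref{osc}) gives $w_*\le w_u+C_22^{-\gamma u}$ on
$H$, for all $u$ and some $C_2=C_2(d,p)\ge1$. For the least $u$ with
$C_22^{-\gamma u}\le w_*/2$ we have both $w_*\le2w_u$ and
$w_*\le C2^{-\gamma u}$. Hence, on $H$,
$$
w_*^{\theta+\eta}=w_*^{\theta+2}\,w_*^{(8d+2)/\gamma}
\le C\sum_{u\ge0}2^{-(8d+2)u}w_u^{\theta+2}.
$$
Taking expectations proves (\ref{net}).

\medskip\noindent{\em Step 3: Dedecker's expansion.}
Let $F_t(f)=\psi(N(f)-2-bt/|R|)$. As $r$ is even, $N$ is smooth. H\"older's
inequality gives $\|DN\|\le1$ and $\|D^2N\|\le2(r-1)/N$, and $DN(0)=0$. Using
the third inequality of (\ref{psi}), we obtain
\begin{equation}\label{hess}
DF_t(0)=0,\qquad \|D^2F_t(f)\|\le2r\,\psi''(N(f)-2-bt/|R|).
\end{equation}
On any segment the last bound is largest at an endpoint, because $N$ is convex
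and $\psi''$ is nondecreasing.

Let $i$ be the $t$-th point of $R$. List the points of $R_t$ by decreasing
distance from $i$, breaking ties lexicographically. Let $A_{i,k}$ be the set
of points listed before $k$, and let $A_{i,k}^+=A_{i,k}\cup\{k\}$. Thus
$A_{i,i}=R_{t-1}$. Membership in these sets is decided by comparing, for each
$s$, the $s$-th coordinate of a point with $i_s$, $k_s$ and $i_s\pm|k-i|$.
Hence $(A_{i,k},t)$ and $(A_{i,k}^+,t)$ are simple. Put
$$
\chi_{i,k}=\max\{\psi''(\xi(A_{i,k},t)),\,\psi''(\xi(A^+_{i,k},t))\}
\le w_*^\theta,\qquad \chi_i=\psi''(\xi(R_{t-1},t)).
$$
By Taylor's formula and (\ref{hess}),
$$
\psi(\xi(R_t,t))-\psi(\xi(R_{t-1},t))\le
\frac{\varepsilon_i}{x_R}\,DF_t\Big(\frac{S(R_{t-1})}{x_R}\Big)a_i
+\frac{r}{x_R^2}W_{i,i}\chi_{i,i}.
$$
The derivative on the right is the sum over $k\in R_{t-1}$ of the differences
$DF_t(S(A^+_{i,k})/x_R)-DF_t(S(A_{i,k})/x_R)$. The difference indexed by $k$
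is $\mathcal F_{i,k}$-measurable and has norm at most
$2r\chi_{i,k}|\varepsilon_k|/x_R$. By (\ref{incl}), when we apply $E_G$ to its
product with $\varepsilon_i$, we may replace $\varepsilon_i$ by
$E(\varepsilon_i\mid\mathcal F_{i,k})$. Its contribution is therefore at most
$2rx_R^{-2}E_G[W_{i,k}\chi_{i,k}]$.

On the other hand, convexity and (\ref{psi}) give
$$
\psi(\xi(R_{t-1},t))-\psi(\xi(R_{t-1},t-1))
\le-\frac{b\,\chi_i}{\theta\lambda|R|}=-\frac{2r\sigma}{|R|}\,ev\chi_i.
$$
We add these estimates, starting from $\xi(\emptyset,0)=-1$. For every $t$,
\begin{equation}\label{ded}
E_G\psi(\xi(R_t,t))\le e^{-\lambda}+\frac{2r\sigma}{|R|}\,E_G\sum_{i\in R_t}
\Big(\sum_{k\in R,\,k\le_{lex}i}W_{i,k}\chi_{i,k}-ev\chi_i\Big).
\end{equation}

\medskip\noindent{\em Step 4: averaging over small cubes.}
Let $U$ be the least integer such that
$C_1(2^{2-U}/\tau)^\gamma\le1/(\theta\lambda)$. It depends on $R$ only through
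its type, and $2^{2-U}\le\tau$. By minimality,
$C2^{-U}\ge\tau(\sigma v)^{1/\gamma}\ge(\sigma v)^{2+1/\gamma}$. Therefore
\begin{equation}\label{U}
\sigma v\le C2^{-\kappa U}.
\end{equation}
Every side of $R$ has length at least $\tau2^m$. So, if $U\le m$, the box $R$
is tiled by dyadic cubes $J$ of side $\ell=2^{m-U}$. Define
$$
D_R=\sigma\Big(\sum_{J\subset R}\frac{|J|}{|R|}(\bar Z_J-v)_+
+\sum_{u=0}^{\min(U-1,m)}\bar Z_R^{(m-u)}\Big)\le2\sigma\bar Z_R,
$$
where the first sum is omitted if $U>m$. We claim that
\begin{equation}\label{one}
y_R\le Ce^{-\lambda}+C\sup_{\text{weights}}E_G[w_*^\theta D_R]+Cv\pi_R.
\end{equation}
If $U>m$, this follows from (\ref{ded}) and $\chi_{i,k}\le w_*^\theta$,
because $|k-i|<2^m$ in $Q$. Suppose that $U\le m$. The same bound handles the
terms of (\ref{ded}) with $|k-i|\ge\ell$, by means of the second sum in $D_R$.

For the other terms, fix a cube $J$, with first coordinates in $(s,s+\ell]$.
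For $i\in J$ and $|k-i|<\ell$, all the sets $A_{i,k}$ and $A_{i,k}^+$ agree
outside the slab of $R$ with first coordinates in $(s-\ell,s+\ell]$. This slab
has at most $2^{1-U}|R|/\tau$ points, and the ranks of the points of $J$
differ by at most that number. By (\ref{osc}), (\ref{shift}) and the choice of
$U$, on $H$ all these $\chi_{i,k}$ are at most $e\min_{i'\in J}\chi_{i'}$. Off
$H$ we use $\chi_{i,k}\le w_*^\theta\le1$. In both cases,
$$
\sum_{i\in J}\Big(\sum_{|k-i|<\ell}W_{i,k}\chi_{i,k}-ev\chi_i\Big)
\le|J|\big(e\,w_*^\theta(\bar Z_J-v)_++v\mathbf 1_{H^c}\big).
$$
This bounds the right side of (\ref{ded}) by that of (\ref{one}) whenever
$R_t$ is a union of cubes $J$. Any $t$ can be raised to such a value by adding
at most $2^{-U}|R|/\tau$. Doing so lowers $\xi(A,t)$ by at most
$b2^{-U}/\tau\le1/(\theta\lambda)$, which costs at most a factor $e$ by
(\ref{shift}). This proves (\ref{one}).

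\medskip\noindent{\em Step 5: summation over $R$.}
Let $0<\delta\le1$. Separating the cases $D_R\le\delta w_*^\eta$ and
$D_R>\delta w_*^\eta$, we get
$$
w_*^\theta D_R\le\delta w_*^{\theta+\eta}+\delta^{-p}\min(D_R,D_R^{p+1}).
$$
Insert this in (\ref{one}), apply (\ref{net}), sum over $R$ and apply
(\ref{hardy}). The finite quantity $\sum_Ry_R$ then appears on the right with
a factor $C(\delta+v)$. This factor is at most $1/2$ for suitable $\delta$ and
$v_0$. Consequently
\begin{equation}\label{sum}
\P_G(M_Q>C_0)\le\pi_Q\le C\sum_Re^{-\lambda}+C\,E_G\sum_R\min(D_R,D_R^{p+1}).
\end{equation}
The first sum is at most
$\sum_\uu2^{[\uu]}\exp(-2^{[\uu]/2}/v)\le Ce^{-1/v}$.

For the second sum, fix a type $\uu$. It comprises $1/\tau=2^{[\uu]}$ boxes,
and $\sigma^\alpha/\tau\le\tau^{2\kappa}$. If $\bar Z_R>v$, then
$D_R\le4\sigma(\bar Z_R-v/2)$, and so
$$
\min(D_R,D_R^{p+1})\le\phi(D_R)\le C\sigma^\alpha\phi_v(\bar Z_R).
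$$
Let $u^*=\max_su_s$. By Jensen's inequality, these boxes contribute at most
$C\tau^{2\kappa}T_{u^*}\le C\tau^\kappa2^{-\kappa u^*}T_{u^*}$.

If $\bar Z_R\le v$, then (\ref{U}) gives
$$
D_R^{p+1}\le(2\sigma v)^pD_R\le C\sigma^\alpha2^{-\kappa U}v^{p-1}D_R/\sigma.
$$
Moreover $v^{p-1}(z-v)_+\le C\phi_v(z)$, since $\phi(z)/z$ is nondecreasing.
These boxes thus contribute at most
$$
C\tau^{2\kappa}2^{-\kappa U}\Big(T_U\mathbf 1_{U\le m}
+v^{p-1}\sum_{u=0}^{\min(U-1,m)}\bar Z_Q^{(m-u)}\Big).
$$
Both contributions are bounded by
$C\tau^\kappa\sum_{u=0}^m2^{-\kappa u}(T_u+v^{p-1}\bar Z_Q^{(m-u)})$. As
$\sum_\uu2^{-\kappa[\uu]}\le C$, the lemma follows from (\ref{sum}).
\end{proof}

We now let $\bar Z_{Q^-}$ determine the level $v$. Fix $\mu>1$ such that
$((1+1/\mu)/2)^\alpha<1/2$. For $x>0$ define
$$
\mathcal E_Q(x)=\sum_{u=0}^m2^{-\kappa u}\Big\{
\Av_u\Big[\phi\Big(\frac{\bar Z_J}{x^2}\Big)
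\mathbf 1_{\bar Z_J>\mu\bar Z_{Q^-}}\Big]
+\min\Big(1,\frac{\bar Z_{Q^-}}{x^2}\Big)^{p-1}
\frac{\bar Z_Q^{(m-u)}}{x^2}\Big\}.
$$
This quantity is nonincreasing in $x$. Its expectation depends on $Q$ only
through $m$, and we denote it by $e_m(x)$.

\begin{lemma}\label{L3}
For all cubes $Q$ of side $2^m$, all weights and all $x>0$,
\begin{equation}\label{cond}
\P(M_Q>C_0x\mid\G_Q)\le C\exp\Big(-\frac{x^2}{4\mu\bar Z_{Q^-}}\Big)
+C\,E(\mathcal E_Q(x)\mid\G_Q),
\end{equation}
the exponential being $0$ when $\bar Z_{Q^-}=0$. Furthermore,
\begin{equation}\label{scales}
\sum_{m\ge0}e_m(x)\le C\,E\phi(Z^*/x^2).
\end{equation}
\end{lemma}

\begin{proof}
Dividing the field by $x$, we may take $x=1$. For $v=2^{-s}v_0$ with
$s=0,1,\dots$, apply Lemma~\ref{L2} to the events $G\in\G_Q$ contained in
$\{v/2<2\mu\bar Z_{Q^-}\le v\}$. This gives (\ref{cond}) on
$\{0<2\mu\bar Z_{Q^-}\le v_0\}$. On $\{\bar Z_{Q^-}=0\}$, let $v\to0$ in
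Lemma~\ref{L2}. On $\{2\mu\bar Z_{Q^-}>v_0\}$, the inequality is trivial for
large $C$.

Let $\Phi_m=E\phi(\bar Z_Q)$. By Jensen's inequality and stationarity, this
sequence is nonincreasing. The choice of $\mu$ and the convexity of $\phi$
ensure that
$$
\phi(z)\mathbf 1_{z>\mu z'}\le
C\Big(\frac{\phi(z)+\phi(z')}2-\phi\Big(\frac{z+z'}2\Big)\Big),
\qquad z,z'\ge0.
$$
Take $z=\bar Z_J$ and $z'=\bar Z_{Q^-}$. By Jensen's inequality,
$\Av_u\phi((z+z')/2)\ge\phi(\bar Z_{Q\cup Q^-})$. Also
$E\phi(\bar Z_{Q\cup Q^-})\ge\Phi_{m+2}$, because translates of $Q\cup Q^-$
tile a cube of side $2^{m+2}$. The first term in the braces defining
$\mathcal E_Q(1)$ thus has mean at most $C(\Phi_{m-u}-\Phi_{m+2})$. The sum of
these bounds over $m\ge u$ telescopes, and is at most $C(u+2)E\phi(Z_0)$.

For every $i\in Q$, the cube $Q^-$ lies in the cube of radius $3\cdot2^m$
centered at $i$. By stationarity, the second term in the braces has mean at
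most $C\,E[\min(1,Z^*)^{p-1}Z_0^{(m-u)}]$. The sum over $m\ge u$ is at most
$C\,E\phi(Z^*)$, since $Z_0\le Z^*$. Summing over $u$ with the factors
$2^{-\kappa u}$ gives (\ref{scales}).
\end{proof}

It remains to add up the Gaussian terms. Fix $\delta,B>0$ and put
$$
x_{j,l}=\delta2^{ld/p}+4\sqrt{\mu B\log j},\qquad j\ge1,\quad 0\le l\le j.
$$

\begin{lemma}\label{L4}
Almost surely on the event $\{5^d\zeta<B\}$,
$$
\sum_{j\ge1}\sum_{l=0}^j\sum_{Q\in\Q_{j,l}}
\exp\Big(-\frac{x_{j,l}^2}{4\mu\bar Z_{Q^-}}\Big)<\infty.
$$
\end{lemma}

\begin{proof}
A term with $\bar Z_{Q^-}\le2B$ is at most
$j^{-2}\exp(-\delta^22^{2ld/p}/(8\mu B))$. These terms have a finite sum.

To treat the others, let $\Gamma_j=(-2^{j+1},2^j]\times(0,2^j]^{d-1}$. Let
$\mathcal J_{j,l}$ be its partition into $3\cdot2^{ld}$ cubes of side
$2^{j-l}$. This partition contains $Q^-$ for each $Q\in\Q_{j,l}$. By the
ergodic theorem for $(Z_i^{p/2})$, it is enough to work, for a fixed $T>0$, on
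$$
\Omega'=\Big\{5^d\zeta<B,\quad
\sup_j2^{-jd}\sum_{i\in\Gamma_j}Z_i^{p/2}\le T^{p/2}\Big\}.
$$
On $\Omega'$, H\"older's inequality gives $\bar Z_J\le2^{2ld/p}T$ for all
$J\in\mathcal J_{j,l}$. Define
$$
f_l(z)=\phi\Big(\frac{(z-B)_+}{2^{2ld/p}\,T}\Big),\qquad
\Sigma_{j,l}=\sum_{J\in\mathcal J_{j,l}}f_l(\bar Z_J).
$$
On $\Omega'$, the arguments of $\phi$ in $\Sigma_{j,l}$ lie in $[0,1]$, where
$\phi(z)=z^p$. Since $e^{-1/z}\le Cz^p$, a term of our series with
$\bar Z_{Q^-}>2B$ is at most $C(T/\delta^2)^pf_l(\bar Z_{Q^-})$. So it
suffices to show that $\sum_{j,l}\Sigma_{j,l}<\infty$ a.s.\ on $\Omega'$.

For $1\le l\le j$ put
$$
X_{j,l}=\Sigma_{j,l}-2^d\sum_{J\in\mathcal J_{j,l-1}}f_l(\bar Z_J).
$$
This variable is nonnegative because $f_l$ is convex. Its mean is
$$
3\cdot2^{ld}\big(Ef_l(\bar Z_{\Lambda_{2^{j-l}}})
-Ef_l(\bar Z_{\Lambda_{2^{j-l+1}}})\big),
$$
which telescopes in $j$. By (\ref{phi}),
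$E\sum_{j,l}X_{j,l}\le3\sum_l2^{ld}Ef_l(Z_0)<\infty$.

On $\Omega'$ we have $f_l(\bar Z_J)=2^{-2d}f_{l-1}(\bar Z_J)$ for
$J\in\mathcal J_{j,l-1}$. Hence $\Sigma_{j,l}=2^{-d}\Sigma_{j,l-1}+X_{j,l}$,
and
$$
\sum_{l=0}^j\Sigma_{j,l}\le2\Sigma_{j,0}+2\sum_{l=1}^jX_{j,l}.
$$
Finally $\bar Z_J\le5^d\bar Z_{[-2^{j+1},2^{j+1}]^d}$ for
$J\in\mathcal J_{j,0}$. So on $\Omega'$ we have $\Sigma_{j,0}=0$ for all large
$j$.
\end{proof}

\noindent{\em End of the proof of point {\bf 1)}.}
We use a form of L\'evy's conditional Borel--Cantelli lemma. Let
$(A_s)_{s\ge1}$ be events, and let $(\G_s)_{s\ge1}$ be $\sigma$-algebras any
two of which are comparable by inclusion. Put $p_s=\P(A_s\mid\G_s)$. Then
a.s.\ on $\{\sum p_s<\infty\}$ only finitely many $A_s$ occur.

To see this, arrange a finite set $I$ of indices in an order $\preceq$ along
which $\G_s$ increases. For $c>0$, the event
$\{\sum_{s'\in I,\,s'\preceq s}p_{s'}\le c\}$ belongs to $\G_s$. Intersecting
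it with $A_s$ and summing over $s$ gives
$\P(\bigcup_IA_s,\ \sum_Ip_s\le c)\le c$. It follows that
$\P(A_s\text{ i.o.},\ \sum_{s\ge s_0}p_s\le c)\le c$. Now let $s_0\to\infty$
and then $c\to0$.

We apply this to the events $\{M_Q>C_0x_{j,l}\}$, $Q\in\Q_{j,l}$, with the
$\sigma$-algebras $\G_Q$. By (\ref{scales}) and (\ref{phi}),
$$
E\sum_{j,l}\sum_{Q\in\Q_{j,l}}\mathcal E_Q(x_{j,l})
\le\sum_{l\ge0}2^{ld}\sum_{m\ge0}e_m(\delta2^{ld/p})
\le C\delta^{-p}E(Z^*)^{p/2}<\infty.
$$
Together with (\ref{cond}) and Lemma~\ref{L4}, this shows that the conditional
probabilities are summable a.s.\ on $\{5^d\zeta<B\}$. On this event we
therefore have a.s., for all large $j$,
$$
\max_{Q\in\Q_{j,l}}M_Q\le C_0\big(\delta2^{ld/p}+4\sqrt{\mu B\log j}\big)
\qquad\text{for all }0\le l\le j.
$$
This holds simultaneously for all positive rational $\delta$ and $B$. By
Lemma~\ref{L1}, the left side of (\ref{main}) is then at most
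$C_{d,p,K}\sqrt B$, for every $\delta>0$ and every rational $B>5^d\zeta$.
Letting $B$ decrease to $5^d\zeta$ gives (\ref{main}).

\medskip\noindent{\em Proof of point {\bf 2)}.}
Constants may now depend on the law of the field. Dedecker's inequality
\cite[Proposition 1]{D01} gives, for $t\ge2$ and finitely supported real
coefficients $(c_i)$,
$$
\Big\|\sum_ic_i\varepsilon_i\Big\|_t^2
\le2t\sum_i\sum_{k\le_{lex}i}|c_ic_k|\,\|W_{i,k}\|_{t/2}.
$$
We have $|c_ic_k|\le(c_i^2+c_k^2)/2$, and
$\sum_k\|W_{0,k}\|_{t/2}\le Ct^{2/q-1}$ under {\bf C1)} or {\bf C2)}. So the
right side is at most $Ct^{2/q}\sum c_i^2$, as in El Machkouri \cite{EM02}.
For $t\ge r\ge4$, Minkowski's inequality then yields
$(E\|S(A)\|^t)^{1/t}\le Ct^{1/q}|A|^{1/2}$. By (D),
$$
\|M_Q\|_t\le Ct^{1/q}\sum_\uu2^{[\uu](1/t-1/2)}\le C_3t^{1/q}.
$$
Thus $\P(M_Q>eC_3t^{1/q})\le e^{-t}$. For $Q\in\Q_{j,l}$ take
$t=r+(d+1)l+2\log j$. These probabilities are summable over $j$, $l$ and $Q$.
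The Borel--Cantelli lemma and Lemma~\ref{L1} give (\ref{mainexp}).\qed

\subsection{Proof of Theorem \ref{T2}}
Take expectations in (\ref{cond}). Using $e^{-1/(4\mu z)}\le C\phi(z)$,
Jensen's inequality and (\ref{scales}), we find
$\P(M_Q>C_0x)\le C\,E\phi(Z^*/x^2)$. By (\ref{phi}),
$EM_Q^p\le C\,E(Z^*)^{p/2}\le C\,EZ_0^{p/2}$. The maximum in Lemma~\ref{L1}
runs over fewer than $(2/h)^d$ cubes, and the result follows.\qed

\subsection{Proof of Theorem \ref{T3}}
We construct errors whose variance is large on a few cubes of the size of the
window. Martingale differences with rare regions of large variance are a known
source of counterexamples; see Lesigne and Voln\'y \cite{LV}. The reduction to
testing is classical; see Tsybakov \cite[Chapter 2]{Ts}.

\medskip\noindent{\em The field.}
Choose an increasing sequence $(n_t)_{t\ge1}$ with $h_{n_t}\le2^{-t}/10$.
Require also $\delta_{n_t}\le2^{-t}$ in case {\bf 1)}, and
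$(n_th_{n_t})^d\ge\log(1/h_{n_t})$ in case {\bf 2)}. Write $n,h,\rho$ for
$n_t,h_{n_t},\rho_{n_t}$. Let $m_t=2\lceil nh\rceil+1\le5nh$, and set
$$
(s_t,\omega_t)=
\begin{cases}
(4\rho\,m_t^{d/2},\ th^d)&\text{in case {\bf 1)}},\\
((\log(1/h))^{1/q-1/2},\ h^{1/2})&\text{in case {\bf 2)}}.
\end{cases}
$$
Independently for all $t$ and all sites of $\Z^d$, give the site a mark of
kind $t$ with probability $\omega_t/m_t^d$. Let $\sigma_i$ be the supremum of
$1$ and of those $s_t$ for which a mark of kind $t$ lies within distance $m_t$
of $i$. For given $t$ and $i$, this happens with probability at most
$3^d\omega_t$. In case {\bf 1)},
$$
E\sigma_0^p\le1+3^d\sum_ts_t^p\omega_t\le1+C\sum_tt\,\delta_{n_t}^p<\infty.
$$
In case {\bf 2)}, $\sigma_0=1$ if $q=2$, while for $q<2$
$$
E\exp(\sigma_0^\beta/4)\le e^{1/4}+3^d\sum_th_{n_t}^{1/4}<\infty.
$$
Let $\varepsilon_i=\sigma_i\xi_i$, where the $\xi_i$ are i.i.d., independent
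of the marks, with density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. This field is a
shift-equivariant function of an i.i.d.\ field, so it is stationary and
ergodic. Moreover $E(\varepsilon_0\mid\varepsilon_k,\,k\ne0)=0$ and
$|\varepsilon_0|\le\sigma_0$. It therefore satisfies the required condition.

\medskip\noindent{\em A testing problem.}
Place in $\Lambda_n$ a family of $N_t=\lfloor n/m_t\rfloor^d\ge(10h)^{-d}$
disjoint cubes of side $m_t$, and give them independent uniform signs. On each
cube, add to the errors a fixed signal, bounded by $\rho$ in absolute value
and multiplied by the sign of the cube. We claim that the probability of
recovering all the signs tends to $0$ as $t\to\infty$, uniformly over
procedures and signals.

We may reveal all the marks to the statistician. Given the marks, the cubes
are independent experiments. The best probability of success is then the
product of the best probabilities for the individual cubes.

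A cube containing a mark of kind $t$ has $\sigma_i\ge s_t$ at all its sites.
Since $\int((\sqrt f)')^2=\pi^2/4$, the Hellinger affinity between $f$ and its
translate by $a$ is at least $1-\pi^2a^2/8$. In both cases
$\rho^2/s_t^2\le1/10$. So at each site of such a cube, the affinity between
the two hypotheses is at least $1-5\rho^2/s_t^2\ge\exp(-10\rho^2/s_t^2)$. By
Le Cam's inequality, the Bayes error between two equally likely hypotheses is
at least a quarter of their squared affinity. For this cube it is thus at
least
$$
b_t=\tfrac14\exp(-20\,m_t^d\rho^2/s_t^2).
$$
The cubes contain marks of kind $t$ independently, each with probability at
least $1-e^{-\omega_t}\ge\omega_t/2$. Hence the probability of success is at
most $\exp(-N_t\omega_tb_t/2)$. In case {\bf 1)}, $b_t=e^{-5/4}/4$ and
$N_t\omega_t\ge10^{-d}t$. In case {\bf 2)}, $b_t\ge h^{1/4}/4$ and
$N_t\omega_t\ge10^{-d}h^{1/2-d}$. In both cases $N_t\omega_tb_t\to\infty$,
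which proves the claim.

\medskip\noindent{\em Conclusion.}
First take the signal equal to $\rho$ on each cube. If $z$ is the center of a
cube, then $g_{n,h}(z/n)$ differs from $\rho$ times the sign of the cube by at
most $\Delta_n(h)$, a variable which does not depend on the signal. So all the
signs are recovered when $\Delta_n(h)<\rho$, and the probability of this event
tends to $0$.

Next let $\rho'=\min(\rho,Lh)$, and consider the functions
$$
g(x)=\sum_z\pm\rho'\,(1-|x-z/n|/h)_+,
$$
where $z$ runs over the centers. The bumps have disjoint supports, so
$g\in\Lip(L)$. An estimator with uniform error less than $\rho'$ recovers all
the signs. Hence $\mathcal R_n(\rho')\to1$.\qed

\subsection{Proof of Corollaries \ref{K1} and \ref{K2}}
The value $Eg_{n,h}(x)$ is a weighted mean of values of $g$ at points within
distance $h$ of $x$. So the bias is at most $Lh$, as in
\cite[Proposition 1]{EM07}. Note also that
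$h^{-d/p}(nh)^{-d/2}=(nh^{1+2/p})^{-d/2}$.

If $\liminf nh_n^{1+2/p}>0$, this quantity is bounded along $h_n$, and $nh_n$
grows at least like a power of $n$. Letting $\delta\to0$ in (\ref{main}) gives
$\Delta_n(h_n)\to0$ a.s. Otherwise, Theorem~\ref{T3} applies with
$\delta_n=(nh_n^{1+2/p})^{d/2}$, that is, with $\rho_n=1$, and consistency
fails. This proves Corollary~\ref{K1}.

For the bandwidths of Corollary~\ref{K2}, we have
$h_n^{-d/p}(nh_n)^{-d/2}=h_n$ under {\bf C3)}. Under {\bf C1)} or {\bf C2)},
the quantity $(\log(1/h_n))^{1/q}(nh_n)^{-d/2}$ is of exact order $h_n$. The
upper bounds now follow from Theorem~\ref{T1} and the lower bounds from
Theorem~\ref{T3}.\qed

\end{document}
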